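\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sol}{\mathcal{X}^\ast}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Optimal methods for weakly-quasi-convex problems\\ with a single centre}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth function with quadratic growth can be minimized at an accelerated linear rate if it is $\alpha$-weakly-quasi-convex with respect to every minimizer. We determine what remains when this is known for one minimizer only. Suppose it is the minimizer nearest to the starting point, as in the analysis of one cycle of Nemirovski's conjugate gradients method by Guminov, Gasnikov and Kuruzov. Then the optimal error after $k$ steps is of order $L^2R^2/(\mu\alpha^4k^4)$. We attain this rate with a method that does not know the growth constant $\mu$, and we prove a matching lower bound, which allows randomization and exact subspace minimization. For an arbitrary minimizer the optimal rate is $k^{-2}$, and we describe the whole transition between the two cases. We also find the complexity under the Polyak--\L{}ojasiewicz condition, where acceleration turns out to be temporary. The bounds match up to absolute constants.
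\end{abstract}

\section*{Introduction}

Weak-quasi-convexity, also called quasar-convexity, was introduced in \cite{HMR}. It requires the gradient inequality of convex analysis, weakened by a factor $\alpha$, only towards one fixed minimizer. We call such a minimizer a \emph{centre}. Guminov, Gasnikov and Kuruzov \cite{GGK} proved that one centre is enough for the SESOP method to converge as $O(LR^2/(\alpha^2k^2))$, where $L$ is the smoothness constant and $R$ is the initial distance to the centre. Hinder, Sidford and Sohoni \cite{HSS} proved the matching lower bound for deterministic methods and replaced the subspace minimization by a binary search. Wang and Wibisono \cite{WW} replaced it by randomization.

The second main result of \cite{GGK}, Theorem~3 there, adds quadratic growth with constant $\mu$ and assumes that the projection of the starting point $x_0$ onto the solution set is a centre. It says that $O(\alpha^{-1}\sqrt{L/\mu})$ iterations of Nemirovski's conjugate gradients method multiply the error by at most $3/4$. The output of this cycle has a different projection, so the theorem cannot be applied a second time. To obtain a linear rate, the authors therefore require all minimizers to be centres. This is a much stronger assumption: for instance, it forces the solution set to be convex.

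This suggests the question studied here. \emph{How fast can one converge under the hypotheses of that theorem alone?} Is there still a linear rate, or does quadratic growth stop helping after the first cycle?

Neither is the case: the optimal rate is $k^{-4}$. Table~\ref{tab} gives the resulting complexities. Its two rows are the extreme cases of one formula, \eqref{K} below, which depends on how much farther from $x_0$ the centre is than the nearest minimizer.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Known to be a centre & Quadratic growth & Polyak--\L{}ojasiewicz\\
\midrule
the minimizer nearest to $x_0$ & $K\asymp\alpha^{-1}\sqrt{\kappa}\,(\mu R^2/\eps)^{1/4}$ & $\kappa\ln(1+K/\kappa)$\\[2pt]
some minimizer & $K\asymp\alpha^{-1}\sqrt{\kappa}\,(\mu R^2/\eps)^{1/2}$ & $\kappa\ln(1+K/\kappa)$\\
\bottomrule
\end{tabular}
\caption{Optimal number of oracle calls for accuracy $\eps\leq\mu R^2$, up to absolute constants. Here $\kappa=L/\mu$ exceeds an absolute constant, and $\alpha\geq1/\kappa$ in the last column.}
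\label{tab}
\end{table}

The last column concerns another suggestion made in \cite{GGK}: that weak-quasi-convexity may be the additional assumption which permits acceleration under the Polyak--\L{}ojasiewicz (PL) condition. Some assumption is needed, since gradient descent is optimal for general PL functions \cite{YFL}. We find that a single centre helps during the first $O(\kappa)$ steps. After that no method improves on gradient descent by more than a constant factor, even for $\alpha=1$.

To our knowledge, the best previous rate under the hypotheses of \cite[Theorem~3]{GGK} was $k^{-2}$. The accelerated linear rates in \cite{HSS,WW} use growth in the distance to the centre, which makes the minimizer unique. Hermant \cite{Her} obtains acceleration for PL functions from a bound on the angle between the gradient and the direction to a minimizer. Conditions imposed at the projection of the \emph{current} point are studied in \cite{NNG,Liu,GW}. None of these assumptions follows from ours with comparable constants.

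The upper bound rests on a geometric observation. The open ball around $x_0$ whose boundary passes through the nearest minimizer contains no solutions. By quadratic growth, a point of this ball with a small error is therefore close to its boundary. As a result, the bias of Tikhonov regularization towards $x_0$ is quadratic in the regularization parameter, rather than linear. Estimates of this kind are familiar in convex regularization and bilevel optimization \cite{FT,CSJW}, and inertial methods with vanishing Tikhonov terms have been studied for convex functions \cite{AL}. In our setting the regularized function need not be weakly-quasi-convex, but the same estimate controls the defect.

For the lower bound we use a randomly rotated chain function, following \cite{CDHS}, with geometrically decreasing scales as in \cite{YFL}. The new ingredients are a centre placed deep inside the set of minimizers of the chain, and a hidden cut of this set which makes the centre its nearest point.

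\section*{Preliminaries}

We minimize a function $f:\R^n\to\R$ which is $L$-smooth, that is, has an $L$-Lipschitz gradient in the Euclidean norm. Its set of minimizers $\sol$ is nonempty and its minimal value is $f^\ast$. We write $a_+=\max\{a,0\}$. Smoothness implies, for all $x$ and all $x^\ast\in\sol$,
\[
f\Big(x-\frac1L\nabla f(x)\Big)\leq f(x)-\frac{\|\nabla f(x)\|^2}{2L},\qquad
\frac{\|\nabla f(x)\|^2}{2L}\leq f(x)-f^\ast\leq\frac L2\|x-x^\ast\|^2 .
\]

Fix an integer $m\geq0$. In one call to the \emph{$m$-dimensional oracle}, a method names an affine subspace of dimension at most $m$ and receives $f$ and $\nabla f$ at all of its points. For $m=0$ this is the usual first-order oracle. For $m=3$ it covers the exact subspace minimizations used in \cite{GGK}. Such oracles go back to Nemirovski; see the account in \cite{KDG}. A method may be randomized, may know all parameters of the problem class, and returns one point after its last call.

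\section{Conditions}

\begin{definition}
Let $\alpha\in(0,1]$. The function $f$ is $\alpha$-weakly-quasi-convex ($\alpha$-WQC) with centre $x^\ast\in\sol$ if
\[
\langle\nabla f(x),x-x^\ast\rangle\geq\alpha(f(x)-f^\ast)\quad\text{for all }x.
\]
\end{definition}

\begin{definition}
The function $f$ satisfies the quadratic growth (QG) condition, respectively the PL condition, with constant $\mu>0$ if for all $x$
\[
f(x)-f^\ast\geq\frac\mu2\dist(x,\sol)^2,\qquad\text{respectively}\qquad\frac12\|\nabla f(x)\|^2\geq\mu(f(x)-f^\ast).
\]
\end{definition}

\begin{definition}
Fix $x_0$, $\alpha\in(0,1]$, $0<\mu\leq L$, $R>0$ and $\delta\in[0,R]$. The class $\mathcal F_{QG}$ consists of the $L$-smooth functions which satisfy QG with constant $\mu$ and are $\alpha$-WQC with some centre $x^\ast$ such that
\[
\|x_0-x^\ast\|\leq R,\qquad\|x_0-x^\ast\|\leq\dist(x_0,\sol)+\delta .
\]
The class $\mathcal F_{PL}$ is defined in the same way, with PL in place of QG.
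\end{definition}

The case $\delta=0$ is the hypothesis of \cite[Theorem~3]{GGK}. For $\delta=R$ the second inequality is vacuous. Since PL implies QG with the same constant \cite{KNS}, we have $\mathcal F_{PL}\subset\mathcal F_{QG}$. Our complexity bounds are expressed through
\begin{equation}\label{K}
\kappa=\frac L\mu,\qquad\rho^2=R\Big(\delta+\sqrt{\frac\eps\mu}\Big),\qquad K=K(\eps)=\frac1\alpha\sqrt{\frac{L\rho^2}{\eps}} .
\end{equation}
Up to a constant, $K$ is the complexity of SESOP with $R$ replaced by the effective radius $\rho$.

\subsection{Relationship between the conditions}

A WQC function is nondecreasing along every ray from a centre. Hence $\sol$ is star-shaped with respect to each centre, and it is convex if all minimizers are centres.

The condition $\delta=0$ does not imply this. Take $f(x)=(x_1+\|x\|/2)^2$ on $\R^2$. This function is positively homogeneous of degree two and smooth away from the origin, so it is $L$-smooth and $1$-WQC with centre $0$. Its solution set consists of the two rays at angles $\pm2\pi/3$, and it satisfies QG because the zeros of $\cos\varphi+1/2$ are simple. The origin is the only centre, and it is the minimizer nearest to the starting point $(1,0)$.

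Quadratic growth and the position of the centre enter our upper bound only through the following lemma. Put
\[
q(x)=\frac12\big(\|x^\ast-x_0\|^2-\|x-x_0\|^2\big),\qquad\beta(\gamma)=\gamma R\delta+\frac{\gamma^2R^2}{2\mu}.
\]

\begin{lemma}\label{bias}
Let $f\in\mathcal F_{QG}$ and $0\leq\lambda\leq\gamma$. Then $\lambda q(x)\leq f(x)-f^\ast+\beta(\gamma)$ for all $x$.
\end{lemma}

\begin{proof}
Let $r=\|x^\ast-x_0\|$ and $d=\dist(x,\sol)$. We have $r-\delta\leq\dist(x_0,\sol)\leq\|x-x_0\|+d$. Together with the inequality $(r^2-t^2)/2\leq r(r-t)$, this gives
\[
q(x)\leq r(r-\|x-x_0\|)\leq R(\delta+d).
\]
Therefore $\lambda q(x)-(f(x)-f^\ast)\leq\gamma R\delta+\gamma Rd-\frac\mu2d^2\leq\beta(\gamma)$.
\end{proof}

\section{Regularized accelerated method}

The method makes accelerated steps on a regularized objective whose regularization parameter decreases as $k^{-2}$. Define
\[
\tau_k=\frac{16}{\alpha k+16},\qquad\theta_k=\frac{\alpha\tau_k}2,\qquad\lambda_k=\alpha L\tau_k^2,\qquad F_k(x)=f(x)+\frac{\lambda_k}2\|x-x_0\|^2 .
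\]
Since $\lambda_k\leq L$, each $F_k$ is $2L$-smooth. None of $\mu$, $R$, $\delta$, $f^\ast$ is used.

\begin{algorithm}[ht]
\caption{Regularized accelerated method}\label{alg}
\begin{algorithmic}[1]
\Require $f$, $x_0$, $\alpha$, $L$, number of iterations $T$
\State $z_0\gets x_0$
\For{$k=0$ to $T-1$}
\State $y_k\gets z_k+s_k(x_k-z_k)$, with $s_k\in[0,1]$ given by rule (A), (B) or (C)
\State $g_k\gets\nabla F_k(y_k)$
\State $x_{k+1}\gets y_k-\frac1{2L}g_k$
\State $z_{k+1}\gets(1-\theta_k)z_k+\theta_ky_k-\frac1{2L\tau_k}g_k$
\EndFor
\State\Return $x_T$
\end{algorithmic}
\end{algorithm}

To state the rules, let $\phi(s)=F_k(z_k+s(x_k-z_k))$, $D=\|x_k-z_k\|^2$ and $\eta=\lambda_k/(4L)$.
\begin{itemize}
\item[(A)] \emph{Line search.} Take a minimizer of $\phi$ on $[0,1]$.
\item[(B)] \emph{Random point.} Take $s_k=\xi_k^{\tau_k}$, where the $\xi_k$ are independent and uniform on $(0,1)$.
\item[(C)] \emph{Bisection.} If $\phi'(1)\leq\lambda_kD/2$, take $s_k=1$. Otherwise, if $\phi(0)\leq\phi(1)$, take $s_k=0$. Otherwise start from $[a,b]=[0,1-\eta]$, bisect while keeping $\phi(a)>\phi(1-\eta)\geq\phi(b)$ until $b-a\leq\eta^2/2$, and take $s_k=b$.
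\end{itemize}
These devices are adapted from \cite{NGGD}, \cite{Even,WW} and \cite{HSS}, respectively. An iteration costs one call to the one-dimensional oracle with rule (A), one gradient with rule (B), and $O(\ln(k+2/\alpha))$ first-order calls with rule (C). Expectations below matter only for rule (B), and $\E_k$ denotes the expectation given $\xi_0,\dots,\xi_{k-1}$.

\begin{lemma}\label{coupling}
Each of the three rules guarantees
\[
\E_k\Big[F_k(y_k)+\tau_k\langle g_k,y_k-z_k\rangle-\frac{\tau_k\lambda_k}2\|y_k-z_k\|^2\Big]\leq F_k(x_k).
\]
\end{lemma}

\begin{proof}
The expression in brackets is $\phi(s_k)+\tau_ks_k\phi'(s_k)-\tau_k\lambda_ks_k^2D/2$, and the right-hand side is $\phi(1)$.

For rule (A) we have $\phi(s_k)\leq\phi(1)$ and $s_k\phi'(s_k)\leq0$.

For rule (B), the first two terms form the derivative of $\xi\mapsto\xi\phi(\xi^{\tau_k})$ at $\xi_k$. Their expectation is therefore $\phi(1)$.

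For rule (C), the first two cases are immediate. In the third case $\phi'(1)>2LD\eta$. Since $\phi'$ is $2LD$-Lipschitz,
\[
\phi(1-\eta)\leq\phi(1)-LD\eta^2<\phi(0),
\]
so the bisection is well defined. The final interval contains a point where $\phi'<0$, whence $\phi'(b)\leq LD\eta^2$. As $\tau_kb\leq1$, we get $\phi(b)+\tau_kb\phi'(b)\leq\phi(1-\eta)+LD\eta^2\leq\phi(1)$.
\end{proof}

\begin{theorem}\label{upper}
Let $f\in\mathcal F_{QG}$. Then for all $k\geq0$ the points generated by Algorithm~\ref{alg} satisfy
\[
\E f(x_k)-f^\ast\leq30\Big(LR\delta\,\tau_k^2+\frac{L^2R^2}\mu\,\tau_k^4\Big),\qquad
\E\|z_k-x^\ast\|^2\leq16\big(R\delta+\kappa R^2\tau_k^2\big).
\]
In particular, if a minimizer nearest to $x_0$ is a centre, then
\[
\E f(x_k)-f^\ast=O\Big(\frac{L^2R^2}{\mu\alpha^4k^4}\Big).
\]
\end{theorem}

\begin{proof}
Put $\gamma_k=2\lambda_k/\alpha=2L\tau_k^2$ and $\beta_k=\beta(\gamma_k)$. Define
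\[
H_k(x)=F_k(x)-F_k(x^\ast)=f(x)-f^\ast-\lambda_kq(x),\qquad
U_k=H_k(x_k)+\beta_k+\frac{\gamma_k}2\|z_k-x^\ast\|^2 .
\]
We will show that $\E U_k\leq8\beta_k$. Apply Lemma~\ref{bias} with $\gamma=\gamma_k$ and with $\lambda$ equal to $\lambda_k$, $2\lambda_k$ and $\gamma_k-\lambda_k$ in turn. After rearranging, we obtain for all $x$
\begin{align}
H_k(x)+\beta_k&\geq0,\label{b1}\\
\lambda_kq(x)&\leq H_k(x)+\beta_k,\label{b2}\\
\alpha(f(x)-f^\ast)-\lambda_kq(x)&\geq\tfrac\alpha2\big(H_k(x)-\beta_k\big).\label{b3}
\end{align}

First consider one step with the parameters held fixed. We omit the index $k$ on $\tau,\theta,\lambda,\gamma,\beta,H,y,z,g$. Since $\langle y-x_0,y-x^\ast\rangle=\frac12\|y-x^\ast\|^2-q(y)$, the WQC inequality and \eqref{b3} give
\[
\langle g,y-x^\ast\rangle\geq\alpha(f(y)-f^\ast)-\lambda q(y)+\frac\lambda2\|y-x^\ast\|^2\geq\frac\alpha2(H(y)-\beta)+\frac\lambda2\|y-x^\ast\|^2 .
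\]
Multiplying by $\tau$ and using $\tau\lambda=\theta\gamma$, we get
\begin{equation}\label{strong}
\tau\langle g,y-x^\ast\rangle\geq\theta\Big(H(y)-\beta+\frac\gamma2\|y-x^\ast\|^2\Big).
\end{equation}
The point $\bar z=(1-\theta)z+\theta y$ satisfies $\bar z-x^\ast=(y-x^\ast)-(1-\theta)(y-z)$ and
\[
\|\bar z-x^\ast\|^2=(1-\theta)\|z-x^\ast\|^2+\theta\|y-x^\ast\|^2-\theta(1-\theta)\|y-z\|^2 .
\]
The two updates of the algorithm give
\[
\frac\gamma2\|z_{k+1}-x^\ast\|^2=\frac\gamma2\|\bar z-x^\ast\|^2-\tau\langle g,\bar z-x^\ast\rangle+\frac{\|g\|^2}{4L},\qquad
H(x_{k+1})\leq H(y)-\frac{\|g\|^2}{4L}.
\]
Adding these relations and using \eqref{strong}, we find
\begin{multline*}
H(x_{k+1})+\frac\gamma2\|z_{k+1}-x^\ast\|^2\\
\leq(1-\theta)\Big[H(y)+\tau\langle g,y-z\rangle-\frac{\tau\lambda}2\|y-z\|^2+\frac\gamma2\|z-x^\ast\|^2\Big]+\theta\beta .
\end{multline*}
Lemma~\ref{coupling} now yields
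\begin{equation}\label{step}
\E_k\Big[H_k(x_{k+1})+\beta_k+\frac{\gamma_k}2\|z_{k+1}-x^\ast\|^2\Big]\leq(1-\theta_k)U_k+2\theta_k\beta_k .
\end{equation}

Next we account for the change of parameters. Let $t=k+16/\alpha$. Then $\theta_k=8/t$ and
\[
\frac{\lambda_{k+1}}{\lambda_k}=\frac{\gamma_{k+1}}{\gamma_k}=\Big(\frac t{t+1}\Big)^2\geq1-\frac2t,\qquad
1\geq\frac{\beta_{k+1}}{\beta_k}\geq\Big(\frac t{t+1}\Big)^4\geq1-\frac4t .
\]
Since $H_{k+1}=H_k+(1-\lambda_{k+1}/\lambda_k)\lambda_kq$, inequalities \eqref{b2} and \eqref{b1} give
\[
H_{k+1}(x)+\beta_{k+1}\leq\Big(1+\frac2t\Big)\big(H_k(x)+\beta_k\big)\quad\text{for all }x.
\]
Suppose that $\E U_k\leq8\beta_k$. Then the last inequality, \eqref{step} and $\gamma_{k+1}\leq\gamma_k$ imply
\[
\E U_{k+1}\leq\Big(1+\frac2t\Big)\Big(1-\frac6t\Big)8\beta_k\leq\Big(1-\frac4t\Big)8\beta_k\leq8\beta_{k+1}.
\]
The induction starts because $\gamma_0=2L$ and $\beta_0\geq2LR^2$, so that $U_0\leq\frac32LR^2+\beta_0\leq2\beta_0$.

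Finally, \eqref{b2} gives $f(x_k)-f^\ast=H_k(x_k)+\lambda_kq(x_k)\leq2U_k-\beta_k$, and \eqref{b1} gives $\frac{\gamma_k}2\|z_k-x^\ast\|^2\leq U_k$. Thus the two expectations in the statement are at most $15\beta_k$ and $16\beta_k/\gamma_k$, which are the stated bounds.
\end{proof}

For $\delta=0$ the second estimate shows that the method also locates the centre, at the rate $O(\sqrt\kappa R/(\alpha k))$.

\begin{corollary}\label{cor}
Let $0<\eps\leq\mu R^2$. Expected error at most $\eps$ is attained with $O(K)$ gradient evaluations on $\mathcal F_{QG}$, and with $O(\kappa\ln(1+K/\kappa))$ gradient evaluations on $\mathcal F_{PL}$. The same bounds hold deterministically for the one-dimensional oracle.
\end{corollary}

\begin{proof}
Use rule (B), respectively (A). For any $\eps>0$, the condition $k\geq128K(\eps)$ gives $\tau_k^2\leq\eps/(64L\rho^2)$. Since $\rho^2\geq R\delta$ and $\rho^4\geq R^2\eps/\mu$, the error in Theorem~\ref{upper} is then at most $30(64^{-1}+64^{-2})\eps<\eps$. For $\eps\leq\mu R^2$ we also have
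\begin{equation}\label{Klarge}
\alpha K\geq\sqrt\kappa\geq1,
\end{equation}
so rounding does not affect the order. This proves the first bound, and the second one when $K\leq\kappa$.

Let $f\in\mathcal F_{PL}$ and $K>\kappa$. Choose $\eps'>\eps$ with $K(\eps')=\kappa$. The function $\eps^{1/4}K(\eps)$ is nonincreasing, so $\eps'/\eps\leq(K/\kappa)^4$. We reach error $\eps'$ in $\lceil128\kappa\rceil$ iterations and then switch to gradient descent with step $1/L$. By the PL condition, each of its steps multiplies the error by at most $1-1/\kappa$. Hence $\lceil4\kappa\ln(K/\kappa)\rceil$ further steps suffice.
\end{proof}

\section{Lower bounds}

We now show that Corollary~\ref{cor} cannot be improved. The hard function is assembled from a chain and two convex functions by means of a smooth maximum.

\subsection{A chain with a distant centre}

Let $\chi(t)$ equal $1$ for $t\leq1$, $\cos^2(\pi(t-1)/2)$ for $1\leq t\leq2$, and $0$ for $t\geq2$. Put
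\[
\psi(t)=\chi(t)\int_{-\infty}^t\min\{1,(s+2)_+\}\,ds .
\]
Both functions have Lipschitz derivatives, and $\chi'\leq0$, $\psi\geq0$, $\psi'\leq1$. Moreover, $\psi=\psi'=0$ outside $(-2,2)$, $\psi(t)\leq t+2$ on $[-2,2]$, and $\psi(t)=t+3/2$ on $[-1,1]$.

Fix $\eps>0$ and integers $p,J\geq1$, and let $N=(J+1)p$. Split the indices into $J+1$ blocks of length $p$, and define the scales $\ell_i>0$ by
\[
\ell_i^2=2^{J-j}\eps/p\qquad\text{for }jp<i\leq(j+1)p,\quad j=0,\dots,J.
\]
For $y\in\R^N$ write $t_i=y_i/\ell_i$, with the convention $t_0=2$. Define a function $h$ and a vector $M\in\R^N$ by
\[
h(y)=\sum_{i=1}^N\ell_i^2\big(3-t_i+\chi(t_{i-1})\psi(t_i)\big)_+^2,\qquad M_i=(3+25\alpha p)\ell_i .
\]

\begin{lemma}\label{chain}
The function $h$ has the following properties.
\begin{itemize}
\item[(a)] It is $\Lambda$-smooth for an absolute constant $\Lambda\geq2$, and all its partial derivatives are nonpositive.
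\item[(b)] $h(y)\geq\sum_i(3\ell_i-y_i)_+^2$, and $h(y)=0$ if $y_i\geq3\ell_i$ for all $i$.
\item[(c)] It satisfies PL with constant $1/(26p)$ and is $\alpha$-WQC with centre $M$.
\item[(d)] Let $h_k(y)=h(y_1,\dots,y_k,0,\dots,0)$. If $|y_i|\leq\ell_i$ for all $i\geq k$, then $h(y)=h_k(y)$ and $\nabla h(y)=\nabla h_k(y)$.
\end{itemize}
\end{lemma}

\begin{proof}
The $i$-th term of $h$ is $\ell_i^2G(t_{i-1},t_i)$, where
\[
G(s,t)=(3-t)_+^2+2(3-t)\chi(s)\psi(t)+\chi(s)^2\psi(t)^2
\]
has a Lipschitz gradient. The scales do not increase and each variable occurs in at most two terms, which gives the smoothness. Writing $r_i=(3-t_i+\chi(t_{i-1})\psi(t_i))_+$, we have
\begin{equation}\label{partial}
-\partial_ih=2\ell_ir_i\big(1-\chi(t_{i-1})\psi'(t_i)\big)-\frac{2\ell_{i+1}^2}{\ell_i}\,r_{i+1}\chi'(t_i)\psi(t_{i+1}),
\end{equation}
with the last term absent for $i=N$. Both contributions are nonnegative, and both vanish if $t_i\geq3$. This proves (a). Part (b) follows because $\chi(t_{i-1})\psi(t_i)$ is nonnegative and vanishes for $t_i\geq2$.

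For (c), let $a_i=(3\ell_i-y_i)_+$. Call the index $i$ \emph{free} if $t_{i-1}\geq2$ or $|t_i|\geq2$. A free term of $h$ equals $a_i^2$, and \eqref{partial} gives $-\partial_ih\geq2a_i$. Every other term is at most $25\ell_i^2$.

Suppose some index is not free, and let $j$ be the first index with $t_j<2$. Then $j$ is free, $-\partial_jh\geq2\ell_j$, and all non-free indices exceed $j$. Since $\sum_{i\geq j}\ell_i^2\leq2p\ell_j^2$, we get
\[
h(y)\leq\sum_{i\text{ free}}a_i^2+50p\ell_j^2\leq\frac{1+50p}4\|\nabla h(y)\|^2\leq13p\|\nabla h(y)\|^2 .
\]
As $\partial_ih=0$ whenever $y_i\geq3\ell_i$, we also get
\[
\langle\nabla h(y),y-M\rangle=\sum_i(-\partial_ih)(a_i+25\alpha p\ell_i)\geq2\sum_{i\text{ free}}a_i^2+50\alpha p\ell_j^2\geq\alpha h(y).
\]
If all indices are free, the same inequalities hold without the terms containing $\ell_j$. By (b), $h(M)=0$, so $M$ is a centre.

For (d), if $|t_{i-1}|\leq1$ and $|t_i|\leq1$, then $G(t_{i-1},t_i)=(9/2)^2$ and $\nabla G(t_{i-1},t_i)=0$. This applies to all terms with $i>k$, in both $h$ and $h_k$. The remaining terms of the two functions are identical.
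\end{proof}

\subsection{A smooth maximum}

The centre $M$ lies deep inside the orthant on which $h$ vanishes. We need to cut off the nearer part of the solution set without revealing the direction of the cut. For this we use an asymmetric smooth maximum, defined for $a,b\geq0$ by
\[
\Phi(a,b)=\begin{cases}a,&b\leq a,\\[2pt]\dfrac{a^2+b^2}{2b},&b>a.\end{cases}
\]

\begin{lemma}\label{max}
Let $u,v:\R^n\to[0,\infty)$ be $L'$-smooth, vanish at $x^\ast$, and be $\alpha$-WQC with centre $x^\ast$. Let $F=\Phi(u,v)$.
\begin{itemize}
\item[(a)] $\max\{u,v/2\}\leq F\leq\max\{u,v\}$. Wherever $v\leq u$, we have $F=u$ and $\nabla F=\nabla u$.
\item[(b)] $F$ is $9L'$-smooth and $\alpha$-WQC with centre $x^\ast$.
\item[(c)] Suppose that $u$ and $v$ satisfy PL with constant $\mu'$, and that $\langle\nabla u,\nabla v\rangle\geq-\frac12\|\nabla u\|\|\nabla v\|$ everywhere. Then $F$ satisfies PL with constant $\mu'/8$.
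\end{itemize}
\end{lemma}

\begin{proof}
The inequalities in (a) follow from the definition. On the open set $\Omega=\{\max\{u,v\}>0\}$ put $\sigma=u/\max\{u,v\}$ and $\sigma'=(1-\sigma^2)/2$. These functions are nonnegative and locally Lipschitz, $\sigma+\sigma'\leq1$, and
\begin{equation}\label{euler}
F=\sigma u+\sigma'v,\qquad\nabla F=\sigma\nabla u+\sigma'\nabla v .
\end{equation}
Outside $\Omega$ the functions $u,v,F$ vanish together with their gradients. This completes (a) and shows that $\nabla F$ is continuous. The WQC inequality follows from \eqref{euler}.

At almost every point of $\Omega$, the derivative of $\nabla F$ equals $\nabla^2u$ if $v\leq u$, and
\[
\sigma\nabla^2u+\sigma'\nabla^2v+\frac1v(\nabla u-\sigma\nabla v)(\nabla u-\sigma\nabla v)^\top
\]
if $v>u$. In the second case $\|\nabla u\|^2$ and $\|\nabla v\|^2$ are at most $2L'v$, so the norm of this matrix is at most $9L'$. Thus $\nabla F$ is locally $9L'$-Lipschitz on $\Omega$. Since it is continuous and zero outside $\Omega$, it is $9L'$-Lipschitz on $\R^n$.

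In (c) only points with $v>u$ need attention. There $u+v\leq2v\leq4F$. By \eqref{euler} and the Cauchy--Schwarz inequality,
\[
\|\nabla F\|^2\geq\frac{\sigma^2\|\nabla u\|^2+\sigma'^2\|\nabla v\|^2}2\geq\mu'(\sigma^2u+\sigma'^2v)\geq\frac{\mu'F^2}{u+v}\geq\frac{\mu'F}4 .\qedhere
\]
\end{proof}

\subsection{The hard problem}

\begin{theorem}\label{lower}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $\alpha\in(0,1]$, $\kappa\geq\kappa_0$, $0\leq\delta\leq R$, $0<\eps\leq\mu R^2$ and $m\geq0$, and let $n$ be sufficiently large in terms of these parameters. Consider any randomized method on $\R^n$ that makes at most $T$ calls to the $m$-dimensional oracle and returns a point $\hat x$.
\begin{itemize}
\item[(i)] If $T\leq cK$, then for some $f\in\mathcal F_{QG}$ we have $f(\hat x)-f^\ast\geq2\eps$ with probability at least $3/4$.
\item[(ii)] If $\alpha\kappa\geq1$ and $T\leq c\kappa\ln(1+K/\kappa)$, then the same holds for some $f\in\mathcal F_{PL}$.
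\end{itemize}
In both cases the expected error exceeds $\eps$, and $f$ can be chosen with a compact convex solution set.
\end{theorem}

\begin{proof}
Multiplying $f,L,\mu,\eps$ by a common factor changes none of $\kappa,\rho,K$. We may therefore assume that $L=324\Lambda$, and also that $x_0=0$. Put $\nu=128\mu$. For large $\kappa_0$ we have $\nu\leq1/6$.

\emph{Parameters.} With a small absolute constant $c_1>0$, take
\begin{align*}
p&=\lfloor c_1K\rfloor,&J&=1&&\text{in case (i)},\\
p&=\lfloor c_1\min\{K,\kappa\}\rfloor,&J&=1+\lfloor\log_2\max\{1,K/\kappa\}\rfloor&&\text{in case (ii)}.
\end{align*}
In both cases $2^{J/2}p\leq\sqrt2c_1K$. We also have $2^J\leq2\alpha K$, by \eqref{Klarge} and, in case (ii), by $\alpha\kappa\geq1$. Since $\sum_i\ell_i^2\leq2^{J+1}\eps$, it follows that
\[
\|M\|\leq(3+25\alpha p)\sqrt{2^{J+1}\eps}\leq\big(6\sqrt{\alpha K}+50c_1\alpha K\big)\sqrt\eps .
\]
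On the other hand, $\rho=\alpha K\sqrt{\eps/L}$ and $\alpha K\geq\sqrt{\kappa_0}$. Choosing first $c_1$ small and then $\kappa_0$ large, we ensure that
\begin{equation}\label{M}
\|M\|^2\leq\frac{\rho^2}{16}\leq\min\Big\{R^2,\ R\delta+R\sqrt{\frac\eps{2\nu}}\Big\},
\end{equation}
that $p\geq1$, and that $p\leq1/(52\nu)$ in case (ii). For a small absolute $c$ we then have $Jp\geq cK$ in case (i) and $Jp\geq c\kappa\ln(1+K/\kappa)$ in case (ii). It is thus enough to consider methods that make exactly $T=Jp$ calls.

\emph{The function.} Let $e_0,\dots,e_N$ be orthonormal vectors in $\R^n$, and write $s=\langle e_0,x\rangle$, $y_i=\langle e_i,x\rangle$. Put
\[
S=\sqrt{R^2-\|M\|^2},\qquad x^\ast=Se_0+\sum_{i=1}^NM_ie_i,
\]
so that $\|x^\ast\|=R$. Define
\begin{gather*}
u(x)=3\nu(S-s)_+^2+h(y),\qquad v(x)=\nu\Big(R-\delta-\frac{\langle x,x^\ast\rangle}R\Big)_+^2,\\
w(x)=18\Lambda(\|x\|-2R)_+^2,\qquad f_1=\Phi(u,v),\qquad f=\Phi(w,f_1).
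\end{gather*}
The function $v$ removes the minimizers that are too close to the origin, and $w$ makes distant queries uninformative.

\emph{Smoothness and the centre.} The functions $u,v,w$ vanish at $x^\ast$. They are $\alpha$-WQC with this centre, by Lemma~\ref{chain}(c) and by convexity of all the pieces other than $h$. The functions $u,v$ are $\Lambda$-smooth and $w$ is $36\Lambda$-smooth. By Lemma~\ref{max}, $f_1$ is $9\Lambda$-smooth, $f$ is $L$-smooth, and both are $\alpha$-WQC with centre $x^\ast$.

Further, $f^\ast=0$, and $\sol=\{u=v=w=0\}$ is the intersection of a polyhedron and a ball. Since $v=0$ on $\sol$, we have $\dist(0,\sol)\geq R-\delta$, as the definition of the classes requires.

\emph{Quadratic growth.} Given $x$, raise $s$ to $S$ and each $y_i$ to $3\ell_i$, if they are smaller. By Lemma~\ref{chain}(b), this moves the point by at most $\sqrt{u(x)/(3\nu)}$ and makes $u$ zero. It does not increase $v$, because $x^\ast$ has nonnegative coordinates. Next move in the direction of $x^\ast/R$ by at most $\sqrt{v(x)/\nu}$ to make $v$ zero; $u$ stays zero. By Lemma~\ref{max}(a), the resulting point $x'$ satisfies
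\[
f_1(x')=0,\qquad\|x-x'\|\leq\big(3^{-1/2}+2^{1/2}\big)\sqrt{f_1(x)/\nu}\leq2\sqrt{2f(x)/\nu}.
\]
Let $\zeta=(\|x'\|-2R)_+$. Then $\zeta\leq\|x-x'\|+\sqrt{f(x)/\nu}$, because $w\leq f$ and $\nu\leq18\Lambda$. The point
\[
x''=x'+\frac\zeta{\zeta+R}(x^\ast-x')
\]
lies in the convex set $\{f_1=0\}$ and satisfies $\|x''\|\leq2R$ and $\|x''-x'\|\leq3\zeta$. Hence $x''\in\sol$ and
\[
\dist(x,\sol)\leq(8\sqrt2+3)\sqrt{f(x)/\nu}\leq16\sqrt{f(x)/\nu}=\sqrt{2f(x)/\mu}.
\]
Thus $f\in\mathcal F_{QG}$.

\emph{The PL condition in case (ii).} Here $1/(26p)\geq2\nu$, so each of $u,v,w$ satisfies PL with constant $2\nu$. The gradients of $u$ and $v$ are combinations of $e_0,\dots,e_N$ with nonpositive coefficients, so $\langle\nabla u,\nabla v\rangle\geq0$. By Lemma~\ref{max}(c), $f_1$ satisfies PL with constant $\nu/4$.

Wherever $\nabla w(x)\neq0$, this gradient is a positive multiple of $x$, and $\|x\|>2R$. At such points the WQC inequality for $f_1$ gives
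\[
\langle\nabla f_1(x),x\rangle\geq\langle\nabla f_1(x),x^\ast\rangle\geq-\tfrac12\|\nabla f_1(x)\|\|x\|.
\]
A second application of Lemma~\ref{max}(c) shows that $f$ satisfies PL with constant $\nu/32\geq\mu$. Thus $f\in\mathcal F_{PL}$.

\emph{What a query reveals.} If $\|x\|\geq5R$, then $f_1(x)\leq\frac{9\Lambda}2(\|x\|+R)^2\leq w(x)$. Consequently
\begin{equation}\label{far}
f(x)=w(x)\geq2\eps,\qquad\nabla f(x)=\nabla w(x)\qquad\text{for }\|x\|\geq5R,
\end{equation}
where we used $\eps\leq\mu R^2\leq R^2$.

Now let $1\leq k\leq T+1$ and suppose that
\begin{equation}\label{small}
|\langle e_i,x\rangle|\leq\ell_i\qquad\text{for all }i\geq k .
\end{equation}
These indices include the last block, so $h(y)\geq4\eps$ by Lemma~\ref{chain}(b). Therefore $f(x)\geq u(x)/2\geq2\eps$. Lemma~\ref{chain}(b) also gives $-\langle M,y\rangle\leq\|M\|\sqrt{h(y)}$. Together with \eqref{M}, this yields
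\[
R-\delta-\frac{\langle x,x^\ast\rangle}R=\frac{S(S-s)-\langle M,y\rangle}R+\frac{\|M\|^2}R-\delta\leq(S-s)_++\sqrt{h(y)}+\sqrt{\frac\eps{2\nu}} .
\]
It follows that
\[
v(x)\leq3\nu(S-s)_+^2+\tfrac12h(y)+\tfrac32\eps\leq u(x),
\]
so the cut is invisible at $x$. By Lemmas~\ref{max}(a) and~\ref{chain}(d), under \eqref{small} the value and the gradient of $f$ at $x$ coincide with those of
\[
f^{(k)}=\Phi\big(w,\ 3\nu(S-s)_+^2+h_k(y)\big).
\]
This function depends on the frame only through $e_0,\dots,e_k$.

\emph{A random frame.} Fix $e_0$, and choose $e_1,\dots,e_N$ uniformly among the orthonormal frames orthogonal to it, independently of the random seed of the method. Run the method against a surrogate oracle, which answers call $k$ according to $f^{(k)}$ on the ball $B=\{\|x\|\leq5R\}$ and according to $w$ outside it. Let $E_1,\dots,E_T$ be the subspaces queried in this run, and let $E_{T+1}$ consist of its output.

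The set $E_k$ is determined by the seed and $e_1,\dots,e_{k-1}$. Given these, each $e_i$ with $i\geq k$ is uniform on the unit sphere of a subspace of dimension $n-k\geq n-N$. Let $\Pi_k$ be the orthogonal projector onto the linear span of $E_k$. Its rank is at most $m+1$, so
\[
\E\|\Pi_ke_i\|^2\leq\frac{m+1}{n-N},\qquad\text{while}\qquad|\langle e_i,x\rangle|\leq5R\|\Pi_ke_i\|\quad\text{for }x\in E_k\cap B .
\]
We have $\ell_i^2\geq\eps/p$. By Markov's inequality and a union bound, \eqref{small} holds for all $k\leq T+1$ and all $x\in E_k\cap B$, except with probability at most
\[
\frac{25(m+1)N^2pR^2}{(n-N)\eps}.
\]
This is at most $1/4$ for large $n$.

On the complementary event, all answers of the surrogate oracle are the true answers for $f$. By induction on $k$, the two runs then coincide. Their common output lies outside $B$ or satisfies \eqref{small} with $k=T+1$, and in both cases $f(\hat x)\geq2\eps$. Averaging over the frame, we find a fixed frame for which this happens with probability at least $3/4$.
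\end{proof}

Corollary~\ref{cor} and Theorem~\ref{lower} together show that, for every fixed $m$, the dimension-free randomized complexity is $\Theta(K)$ on $\mathcal F_{QG}$ and $\Theta(\kappa\ln(1+K/\kappa))$ on $\mathcal F_{PL}$. For $m\geq1$ the deterministic complexity is the same. Setting $\delta=0$ and $\delta=R$ gives Table~\ref{tab}.

The restriction $\alpha\kappa\geq1$ in part (ii) loses nothing. For smaller $\alpha$ the class contains the one with $\alpha=1/\kappa$, for which $K/\kappa\geq(LR^2/\eps)^{1/4}$. The complexity is then $\Theta(\kappa\ln(LR^2/\eps))$, and gradient descent attains it.

\section{Discussion}

The additional assumption under which the conjugate gradients method is restarted in \cite{GGK} cannot be dropped, whatever method is used. Without it there is no dimension-free linear rate under quadratic growth, even when $\alpha=1$, the condition number is an absolute constant and the solution set is convex. Nevertheless, a nearest centre doubles the exponent of the rate. This gain is stable: by \eqref{K}, it persists down to accuracy $\eps\asymp\mu\delta^2$ if the centre is only within $\delta$ of being nearest.

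Algorithm~\ref{alg} also adapts to other orders of growth. Suppose that $\delta=0$ and that, instead of QG, we have $f(x)-f^\ast\geq a\dist(x,\sol)^r$ for $\|x-x_0\|\leq R$, with $a>0$ and $r\geq2$. Since $q\leq0$ outside this ball, Lemma~\ref{bias} holds with $\beta(\gamma)=C\gamma^{r/(r-1)}$ for all sufficiently large $C$. Besides that lemma, the proof of Theorem~\ref{upper} used only that $\beta$ is nondecreasing, that $\beta(\gamma)/\gamma^2$ is nonincreasing and that $\beta(2L)\geq2LR^2$. The same iterates therefore converge as $O(k^{-2r/(r-1)})$.

Three questions are not settled here. First, for deterministic methods with the plain first-order oracle, rule (C) leaves a logarithmic gap. Second, we do not know whether SESOP itself, which needs neither $\alpha$ nor $L$, attains the rate $k^{-4}$ when $\delta=0$. It is known not to be uniformly accelerated on strongly convex functions \cite{KDG}. Third, our hard functions have Lipschitz gradients but are not twice continuously differentiable. The minimizers of a $C^2$ function with quadratic growth form a manifold without boundary \cite{RB}, so a lower bound for that subclass would require a different construction. The same is true of the nondegenerate systems of equations considered in \cite{GGK}.

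\end{document}
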